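# Generalization Error Bounds for Retraining under Censored Feedback: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under censored feedback, a label is revealed only when the sample is accepted. A classifier that is retrained on the labels gathered so far therefore selects its own future training data. We determine how much accuracy this loop can lose. For every class of VC dimension $d$ and every distribution, empirical risk minimization started from $n$ IID samples has time-averaged risk at most $\sqrt{\mathrm{OPT}}+O(\sqrt{d\log n/n})$ at all horizons, where $\mathrm{OPT}$ is the best risk in the class. The square root and its constant are sharp. For linear classifiers, retraining can permanently replace an optimal model by models of risk nearly $\sqrt{\mathrm{OPT}}$, however large $n$ is. The loss comes from false acceptances: the false rejections of every retrained model stay below $\mathrm{OPT}$, up to sampling error. We also find the sharp bound for every rate of pure exploration, and show that rates well below $\sqrt{\mathrm{OPT}}$ do not help. Finally, retraining is asymptotically harmless on all distributions if and only if the class is closed under intersection on finite sets.

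## 1 Introduction

A generalization guarantee usually concerns a model that is trained once, on data it did not select. Many deployed classifiers meet neither condition. A lender observes repayment only on the loans it approves, which is known as *censored feedback* or selective labeling [2]. It adds these outcomes to its records, refits its model, and uses the new model to approve the next loans. In time, almost all of its training data has been chosen by earlier models.

Yang, Payani and Naghizadeh [1] derived generalization error bounds under censored feedback for a decision threshold that is learned from an initial IID sample and then held fixed. They left open how to handle a model that is updated as samples arrive, and how to obtain distribution-free bounds for multi-dimensional classes. In one of their experiments, updating improved generalization. Other studies find that it can preserve or worsen early mistakes [5–8].

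This raises a basic question: *if the first model is good, how bad can its successors become?* A density-ratio argument gives little. Without exploration it loses a factor $(n+T)/n$ after $T$ arrivals, so it soon becomes vacuous. We answer the question for every VC class and every horizon, with no assumption on the data distribution.

**Our approach.** Add to a classifier's training errors the number of qualified applicants rejected so far. This number is unobserved, but it is the same for all classifiers, so it does not affect training. A round in which $g$ was deployed then charges $h$ the risk of the *intersection* $gh$, which is symmetric in $g$ and $h$. Retraining is therefore a noisy form of fictitious play in a common-interest game. That game can have very poor equilibria, such as rejecting everyone. We construct a potential that ties the whole trajectory to the quality of the first model, and in which the sampling errors are summable over time.

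**Summary of findings and contributions**

1. We identify a quantity that retraining cannot degrade: the risk of the current model intersected with a random past admission rule (Theorem 1). It bounds the false rejections of every deployed model.
2. We bound the average risk by $\sqrt{\mathrm{OPT}}$ plus the usual VC term, with a refinement for each exploration rate (Theorem 2). With the first model's risk in place of $\mathrm{OPT}$, this holds for any training algorithm whose output is backtested against earlier models.
3. We prove matching lower bounds for linear classifiers and for classes of VC dimension one (Theorem 3 and Corollary 1).
4. We characterize the classes for which retraining is harmless (Theorem 4). For thresholds, the class studied in [1], every updated model is nearly optimal (Theorem 5).
5. We show that the risk can approach one if new models are compared only with the incumbent, or if exploration is targeted rather than pure (Proposition 1).

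## 2 Related Works

The closest work is [1], whose protocol we use: an initial IID sample, censored arrivals, optional exploration, and a pooled dataset. That work bounds the gap between empirical and true risk under a fixed threshold. We let the model change, and compare its true risk with the best in the class.

Apple tasting [3] and its successors [4] design exploring algorithms with small regret. We instead analyze ordinary retraining on pooled data. Jiang, Jiang and Pacchiano [5] show that a greedy learner may fail to find the optimal rule in a generalized linear model. Chien, Roberts and Ustun [6] and Kozodoi et al. [7] study harms of the acceptance loop. Valdrighi, Valera and Raimundo [8] show that one refit on accepted data alone can be maximally far from the fully labeled refit, and propose a robust objective. Their guarantees, like the convergence results of performative prediction [9], assume strongly convex losses. We know of no earlier distribution-free, horizon-free risk bound for pooled retraining with a misspecified class.

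Several works treat other forms of dependent data. Block, Rakhlin and Shetty [10] analyze empirical risk minimization (ERM) on smoothed data when the class is well specified. Jin et al. [11] learn from adaptive logs by propensity weighting. Wang and Zhang [12] study realizable learning when the model supplies some of the labels. In our setting all labels are genuine, no weights are used, and misspecification is the source of the difficulty.

Some of our tools are borrowed. Lemma 2 uses sequential symmetrization [11, 13] in offset form [10, 14]. Monderer and Shapley [15] proved that fictitious play approaches equilibrium in finite common-interest games, which does not bound the quality of the equilibrium reached. The comparison with realized losses in Lemma 3(ii) is a standard one for fictitious play [16]. Closure under intersection also governs learning with one-sided error [17] and appears in learning from replayed labels [18].

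## 3 Problem Setting

**The data.** Samples $(X,Y)\in\mathcal X\times\{0,1\}$ are drawn IID from an arbitrary distribution $P$, where $Y=1$ means qualified. A rule $f:\mathcal X\to[0,1]$ accepts $x$ with probability $f(x)$. Its risk is
$$R(f)=\underbrace{\mathbb E[Y(1-f(X))]}_{\text{false rejections }\mathrm{FN}(f)}+\underbrace{\mathbb E[(1-Y)f(X)]}_{\text{false acceptances}},$$
which is affine in $f$. The learner uses a class $\mathcal H$ of binary classifiers with VC dimension at most $d$, where $d\ge1$. We write $\mathrm{OPT}=\inf_{h\in\mathcal H}R(h)$ and make the usual measurability assumptions.

**Censored feedback and exploration.** Fix an exploration probability $\epsilon\in[0,1)$. Data is collected in two stages.

- *Stage I.* The learner receives $n\geq 1$ labeled samples, indexed by $i=1-n,\dots,0$. For these indices set $A_i=1$ and $a_i\equiv1$.
- *Stage II.* At each time $t\ge1$, the learner chooses $h_t\in\mathcal H$ from past data, and a new sample arrives. It is admitted if $h_t(X_t)=1$, or if an independent coin of bias $\epsilon$ lands heads. The label is observed only upon admission. Let $A_t$ indicate admission, and let $a_t=\epsilon+(1-\epsilon)h_t$ be the admission rule.

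The number of training errors of $h$ at time $t$ is $N_t(h)=\sum_{i\le t}A_i\mathbf 1\{h(X_i)\ne Y_i\}$.

**The learning algorithm.** An *ERM rule* chooses $h_{t+1}\in\arg\min_{\mathcal H}N_t$ for every $t\ge0$, with arbitrary tie-breaking. Our main upper bounds need less.

**Definition 1.** A rule is *backtested with lag* $b\ge0$ if, for all $1\le s\le t$,
$$N_t(h_{t+1})\le N_t(h_t)\qquad\text{and}\qquad N_t(h_{t+1})\le N_t(h_s)+b .$$

ERM rules have lag $0$, and ERM recomputed every $b$ arrivals has lag $b$. The learner may also run any algorithm with values in $\mathcal H$ every $b$ arrivals, such as logistic regression. The rule is backtested if it then deploys the model with the fewest training errors among the new candidate and all previously deployed models.

**The benchmark.** Let $r=\inf\{R(h):h\in\mathcal H,\ N_0(h)\ge N_0(h_1)\}$. Then $\mathrm{OPT}\le r\le R(h_1)$, and $r=\mathrm{OPT}$ whenever $h_1$ is an ERM. For $\delta\in(0,1)$, put
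$$\kappa=\frac{d\log(en)+\log(1/\delta)+b}{n},\qquad r_n=\big(\sqrt r+C_0\sqrt\kappa\big)^2 .$$
Here $C_0$ is a fixed universal constant, and $C$ will denote universal constants that may change between lines. When $r=\mathrm{OPT}$ and $b=0$, the quantity $r_n$ has the form of the classical risk bound for ERM on $n$ IID samples.

| Symbol | Meaning |
|---|---|
| $w_t=\frac1{n+t}\sum_{i\le t}a_i$ | average admission rule |
| $\bar h_T=\frac1T\sum_{t=1}^Th_t$ | average deployed classifier |
| $\bar R_T=\frac1T\sum_{t=1}^TR(h_t)=R(\bar h_T)$ | average risk of the deployed classifiers |
| $\phi_T=\frac{n+\epsilon T}{n+T}$ | expected share of samples labeled unconditionally |
| $S_t=\sum_{s=1}^tR(h_s)$ | cumulative risk |
| $Q_t=\sum_{s,s'=1}^tR(h_sh_{s'})$ | cumulative risk of pairwise intersections |

## 4 Error Bounds on the Pooled Training Data

We first identify what the training error measures. All proofs are in Appendix A. Define
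$$\hat E_t(h)=\sum_{i\le t}\mathbf 1\{A_ih(X_i)\ne Y_i\},\qquad E_t(h)=\sum_{i\le t}R(a_ih).$$

**Lemma 1 (Completed error count).** The difference $\hat E_t(h)-N_t(h)$ does not depend on $h$. The $i$-th term of $\hat E_t(h)$ has conditional mean $R(a_ih)$ given the past, and
$$E_t(h)=(n+t)R(w_th)=\underbrace{(n+\epsilon t)R(h)}_{\text{unbiased part}}+\underbrace{(1-\epsilon)\sum_{s=1}^tR(h_sh)}_{\text{self-selected part}} .$$

The next lemma controls the sampling error. Let $M_t=\sum_{s=1}^t\mathbf 1\{h_s(X_s)\ne Y_s\}$. With $m=n+t$, let $D_t=4\log\big(8m^3(2m+1)^d/\delta\big)+b$.

**Lemma 2 (Uniform deviation).** For any learning rule, there is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t\ge0$ and $h\in\mathcal H$,
$$\Big|\sqrt{\hat E_t(h)}-\sqrt{E_t(h)}\Big|\le\sqrt{D_t},\qquad \big|\sqrt{M_t}-\sqrt{S_t}\big|\le\sqrt{D_t}.$$
In particular, $|\hat E_t(h)-E_t(h)|\le C(n+t)\sqrt\kappa$ on $\mathcal E$.

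Backtesting gives two bounds on $G_t=E_t(h_{t+1})$. The first compares the new model with the average earlier model. The second chains the comparisons with each incumbent.

**Lemma 3 (Two comparisons).** For a backtested rule, on $\mathcal E$:

(i) $\sqrt{G_t}\le\sqrt{\big((n+\epsilon t)S_t+(1-\epsilon)Q_t\big)/t}+3\sqrt{D_t}$ for all $t\ge1$;

(ii) $\sqrt{G_t}\le\sqrt{nr+S_t}+3\sqrt{D_t}$ for all $t\ge0$.

Both bounds involve the unknown cumulative risk $S_t$. Averaging them with weights $t$ and $n/(1+\epsilon)$ gives a closed recursion for a single potential, which leads to the following invariant.

**Theorem 1.** For a backtested rule, on $\mathcal E$ and for all $t\ge0$,
$$(n+t)R(w_th_{t+1})+\epsilon S_t\le(n+t+\epsilon t)\,r_n .$$
Consequently,
$$\mathrm{FN}(h_{t+1})\le R(w_th_{t+1})\le r_n+\epsilon(r_n-\mathrm{OPT}).$$

For ERM, the right side is $\mathrm{OPT}+O(\sqrt{\kappa\,\mathrm{OPT}}+\kappa)$ at every time. One might fear that each refit drops a few more qualified applicants, who then vanish from the data, until almost nobody is accepted. Theorem 1 rules this out, even with no exploration.

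## 5 Generalization Error Bounds under Retraining

### 5.1 The square-root law

For $r\geq0$ and $\phi\in[0,1]$, let $\psi(r,\phi)$ be the nonnegative root of
$$(1-\phi)x^2+2\phi x=(1+\phi)r .$$
Thus $\psi(r,1)=r$ and $\psi(r,0)=\sqrt r$. For $0<r\le1$,
$$\tfrac13\min\{\sqrt r,\,r/\phi\}\le\psi(r,\phi)=\frac{(1+\phi)r}{\phi+\sqrt{\phi^2+(1-\phi^2)r}}\le\min\{\sqrt r,\,r/\phi\}.\tag{1}$$

**Theorem 2.** For every distribution and every backtested rule, with probability at least $1-\delta$, simultaneously for all $T\ge1$,
$$(1-\phi_T)R(\bar h_T^{\,2})+2\phi_T\bar R_T\le(1+\phi_T)\,r_n .\tag{2}$$
Hence $\bar R_T\le\psi(r_n,\phi_T)$, and
$$\boxed{\ \sup_{T\ge1}\bar R_T\le\sqrt r+C_0\sqrt{\frac{d\log(en)+\log(1/\delta)+b}{n}}\ }$$
where $r=\mathrm{OPT}$ for ERM and $r\le R(h_1)$ in general.

**Remark 1.** Averaging over time is necessary. Take $\epsilon=0$, two unqualified points of masses $\eta<1/2$ and $1-\eta$, and the two classifiers that accept exactly one point. Only the deployed classifier accumulates errors. So ERM deploys each infinitely often, including the one of risk $1-\eta$.

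### 5.2 Can the bound be improved?

The square root has a simple cause. Suppose the learner rotates among $1/q$ models, each of which accepts a different unqualified group of mass $q$. Each group is labeled only a fraction $q$ of the time, so it has weight $q^2$ in the training data. These models can look better than the optimal one when $q^2<\mathrm{OPT}$. The next theorem shows that ERM can enter such a rotation from the optimal model and never leave it.

**Theorem 3.** Let $0<r<q$, and let $K$ be a positive integer such that $Kq\le1-3r$ and
$$\gamma:=(1+\epsilon)r-2\epsilon q-(1-\epsilon)q/K>0 .$$
There is a distribution on $K+3$ points of $\mathbb R^K$, with deterministic labels, on which halfspaces have $\mathrm{OPT}=r$ and the following holds. For every ERM rule, with probability tending to one as $n\to\infty$,
$$R(h_{t+1})=q\quad\text{for all }t\ge4nq/\gamma .$$
The same is true for a class of VC dimension one on these points.

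**Corollary 1.** Let $0<r\le1/64$. For each statement below there is a distribution on which halfspaces have $\mathrm{OPT}=r$ and every ERM rule satisfies the statement with probability tending to one as $n\to\infty$.

(i) $\liminf_{t\to\infty} R(h_t)\ge(1-4\sqrt r)\,\psi(r,\epsilon)$.

(ii) For a given $\tau>0$ and $T=\lceil\tau n\rceil$, we have $\bar R_T\ge\psi(r,\phi_T)/50$.

Since $\phi_T\to\epsilon$, Theorem 2 has the correct long-run constant as $\mathrm{OPT}\to0$, uniformly in $\epsilon$. It also has the correct order at every ratio $T/n$.

**Numerical illustration.** Take $\epsilon=0$, $r=0.01$, $K=10$ and $q=0.095$. The best linear classifier errs on 1% of applicants, and for large $n$ the first model attains this. Retraining raises the error to 9.5% permanently. Theorem 2 caps the average error at 10% plus sampling error.

### 5.3 How much exploration is needed?

In [1], a minimum level of exploration was needed before the authors' upper bound improved. Under retraining, there is such a threshold for the worst-case risk itself.

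- If $\epsilon=o(\sqrt{\mathrm{OPT}})$, then $\psi(\mathrm{OPT},\epsilon)=(1-o(1))\sqrt{\mathrm{OPT}}$, so exploration has no leading-order effect.
- For fixed $\epsilon>0$, the ratio $\psi(\mathrm{OPT},\epsilon)/\mathrm{OPT}$ tends to $(1+\epsilon)/(2\epsilon)$ as $\mathrm{OPT}\to0$.

In particular, pooled ERM keeps its long-run average risk within a factor $c>1$ of $\mathrm{OPT}$ on all instances, up to sampling error, exactly when $\epsilon\ge1/(2c-1)$. A factor of two requires admitting a third of the applicants that the model rejects. This does not count the cost of those admissions.

### 5.4 When is retraining harmless?

Call $\mathcal H$ *intersection-closed* if, for all $g,h\in\mathcal H$ and every finite $F\subseteq\mathcal X$, some member of $\mathcal H$ agrees with $gh$ on $F$. Examples are thresholds, boxes, and rules that impose a minimum on each feature. Halfspaces are not intersection-closed.

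**Theorem 4.** Fix $\epsilon\in[0,1)$ and a class $\mathcal H$ of VC dimension at most $d$.

(a) If $\mathcal H$ is intersection-closed, then for every distribution and every ERM rule, with probability at least $1-\delta$,
$$\sup_T\bar R_T\le\mathrm{OPT}+C\kappa^{1/(2d+4)}.$$

(b) Otherwise, there are a finitely supported distribution and $c>0$ such that, for every $n$ and every ERM rule, $\liminf_T\bar R_T\ge\mathrm{OPT}+c$ almost surely.

(c) For any $\mathcal H$ that contains a Bayes classifier of $P$, every ERM rule has $\sup_T\bar R_T\le\mathrm{OPT}+C\kappa^{1/4}$ with probability at least $1-\delta$.

Lasting harm therefore requires both misspecification and a failure of closure. For thresholds, we obtain a better rate that applies to every individual model.

**Theorem 5.** Let $\mathcal H=\{\mathbf 1\{x\ge\theta\}:\theta\in[-\infty,\infty]\}$ on $\mathbb R$, and let $d=1$. For every distribution and every backtested rule whose first model is an ERM, with probability at least $1-2\delta$,
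$$\sup_{t\ge1}R(h_t)\le\mathrm{OPT}+C\sqrt\kappa .$$

An adaptively updated threshold thus keeps the guarantee of the initial IID sample forever, up to a $\sqrt{\log n}$ factor when $b=0$. No exploration is required.

## 6 Which Assumptions Are Needed?

Theorems 1 and 2 use comparisons with all earlier models, and exploration that treats all rejected samples alike. Neither condition can simply be dropped.

**Proposition 1.** Let $0<\eta<1/64$ and $\epsilon=0$. In each case below there are a finite class and a distribution with $\mathrm{OPT}=\eta$ that have the stated property.

(a) Some rule starts at the optimal classifier, replaces its incumbent only by a model with strictly fewer training errors, and almost surely ends at risk $1-\eta$.

(b) Suppose all samples in a prescribed, time-varying region are also admitted. For suitable regions, every ERM rule eventually has risk at least $1-32\eta$, with probability tending to one as $n\to\infty$.

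Part (b) shows that collecting additional, correctly labeled data can be much worse than collecting none.

## 7 Conclusion, Limitations and Future Work

Retraining on self-selected data can raise the risk from $\mathrm{OPT}$ to $\sqrt{\mathrm{OPT}}$, and on average no further. This holds for every VC class and every horizon. The loss vanishes on all distributions exactly for intersection-closed classes, and the function $\psi$ gives the worst-case effect of pure exploration.

**Limitations.** We assume a fixed population and the 0–1 loss. Our bounds cover a surrogate-loss learner only if its output is backtested. The lower bounds concern unweighted pooling, and do not apply to a learner that freezes its model or reweights its data.

**Other future work.** We have not optimized the rates in Theorem 4. The worst case for halfspaces in a fixed dimension remains open, as does a description of the bounded exploration schemes that preserve Theorem 1.

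## Appendix A Proofs

We use three published results.

- *Sauer's lemma* [19]: $\mathcal H$ has at most $(k+1)^d$ traces on $k$ points.
- *Haussler's packing bound* [20]: for $\eta\in(0,1]$, the class $\mathcal H$ can be partitioned into at most $(C_H/\eta)^d$ cells of $L_1(P)$-diameter at most $\eta$, where $C_H$ is universal.
- *Freedman's inequality* [21]: suppose a martingale $Z$ starts at zero, has increments bounded by $1$ in absolute value, and has total conditional variance at most $v$. Then $\mathbb P(\sup_t|Z_t|\ge x)\le2e^{-x^2/(2(v+x))}$.

Since $D_t\le Cn\kappa\,(1+\log(1+t/n))$, comparison with integrals gives
$$\sup_{t\geq 0}\frac{D_t}{n+t}\le C\kappa,\qquad\sum_{t\ge0}\frac{\sqrt{D_t}}{(n+t)^{3/2}}\le C\sqrt\kappa,\qquad\sum_{t\ge0}\frac{D_t}{(n+t)^2}\le C\kappa .\tag{3}$$

### A.1 Proof of Lemma 1

For binary $A,h,Y$, we have $\mathbf 1\{Ah\ne Y\}=A\mathbf 1\{h\ne Y\}+(1-A)Y$. This gives the first claim. Given the past and $(X_i,Y_i)$, the variable $A_i$ has mean $a_i(X_i)$, which gives the second. The formula for $E_t$ follows because $R$ is affine. ∎

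### A.2 Proof of Lemma 2

Fix $t$ and $\lambda\in\mathbb R$, let $m=n+t$, and condition on the learner's internal randomness. Let $\xi_i(h)$ be the $i$-th term of $\hat E_t(h)$. Draw an independent copy of each sample and its coin. Define $\xi_i'(h)$ from this copy, using the *original* deployed classifier at time $i$ to decide admission (initial samples are always admitted).

Given the original sequence, $\xi'_i(h)$ has mean $R(a_ih)$. By Jensen's inequality,
$$\mathbb E\sup_he^{\lambda(\hat E_t(h)-E_t(h))-\frac{\lambda^2}2(\hat E_t(h)+E_t(h))}\le\mathbb E\sup_h\prod_{i\le t}e^{\lambda(\xi_i(h)-\xi_i'(h))-\frac{\lambda^2}2(\xi_i(h)+\xi_i'(h))}.$$

Generate the two sequences by first drawing all $m$ pairs, and then using independent fair signs to decide which member of each pair is the original. Condition on the pairs. The classifier deployed at time $i$ depends only on earlier signs. Given those signs, $\xi_i+\xi_i'$ is fixed and $\xi_i-\xi_i'$ is symmetric.

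Since $(\xi_i-\xi_i')^2\le\xi_i+\xi_i'$ and $\cosh x\le e^{x^2/2}$, each factor has conditional mean at most $1$. So the product has mean at most $1$ for each fixed $h$. It depends on $h$ only through its trace on $2m$ fixed points. By Sauer's lemma, the right side is at most $(2m+1)^d$. The same argument, without a supremum, applies to $(M_t,S_t)$.

Put $L=\log(8m^3(2m+1)^d/\delta)$, so $L\ge2$. Apply Markov's inequality to both families and to each $\lambda\in\{\pm j/m:1\le j\le m\}$. Outside an event of probability at most $\delta/(2m^2)$,
$$|\hat E_t(h)-E_t(h)|\le\lambda V/2+L/\lambda,\qquad V=\hat E_t(h)+E_t(h)\le2m,$$
for all $h$ and all positive grid values of $\lambda$. The same holds for $(M_t,S_t)$.

If $V\le L$, the two square roots differ by at most $\sqrt L$. Otherwise $\lambda_0=\sqrt{L/V}\in[1/m,1]$, and some grid value lies in $[\lambda_0,2\lambda_0]$. Then
$$|\hat E_t(h)-E_t(h)|\le2\sqrt{LV}\le2\sqrt L\Big(\sqrt{\hat E_t(h)}+\sqrt{E_t(h)}\Big).$$
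In both cases the square roots differ by at most $2\sqrt L\le\sqrt{D_t}$. The failure probabilities sum over $t$ to at most $\delta$. The last claim follows from (3), because both counts are at most $m$. ∎

This proof uses only that each admission rule is chosen before the sample arrives.

### A.3 Proof of Lemma 3

By Lemma 1, Definition 1 also holds with $\hat E_t$ in place of $N_t$.

(i) For $1\le s\le t$, Lemma 2 and $b\le D_t$ give
$$\sqrt{G_t}\le\sqrt{\hat E_t(h_s)+b}+\sqrt{D_t}\le\sqrt{E_t(h_s)}+3\sqrt{D_t}.$$
The smallest $E_t(h_s)$ is at most the average over $s$. By Lemma 1, this average is $((n+\epsilon t)S_t+(1-\epsilon)Q_t)/t$.

(ii) Since $A_th_t(X_t)=h_t(X_t)$, for $t\ge1$ we have
$$\hat E_t(h_{t+1})\le\hat E_t(h_t)=\hat E_{t-1}(h_t)+\mathbf 1\{h_t(X_t)\ne Y_t\}.$$
By induction, $\hat E_t(h_{t+1})\le N_0(h_1)+M_t$. Lemma 2 and the definition of $r$ give $\sqrt{N_0(h_1)}\le\sqrt{nr}+\sqrt{D_t}$ and $\sqrt{M_t}\le\sqrt{S_t}+\sqrt{D_t}$. By the triangle inequality in $\mathbb R^2$,
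$$\sqrt{\hat E_t(h_{t+1})}\le\sqrt{nr+S_t}+\sqrt{2D_t}.$$
One more application of Lemma 2 finishes the proof. ∎

### A.4 Proof of Theorem 1

Let $\nu=n/(1+\epsilon)$ and $u_t=t+\nu$, so that $u_t\ge(n+t)/2$. Define the potential
$$\Phi_t=(1-\epsilon)Q_t+2(n+\epsilon t)S_t+\nu nr .$$
Because $h_{t+1}^2=h_{t+1}$, we have $Q_{t+1}-Q_t=2\sum_{s=1}^tR(h_sh_{t+1})+R(h_{t+1})$. By Lemma 1,
$$\Phi_{t+1}-\Phi_t=2(G_t+\epsilon S_t)+(1+\epsilon)R(h_{t+1}).\tag{4}$$

Average the two radicands in Lemma 3 with weights $t$ and $\nu$, using only (ii) when $t=0$. Since $n+\epsilon t-\nu=\epsilon u_t$, the average is
$$\frac{(n+\epsilon t)S_t+(1-\epsilon)Q_t+\nu(nr+S_t)}{u_t}=\frac{\Phi_t}{u_t}-\epsilon S_t .$$
The smaller radicand is at most this average, so $\sqrt{G_t}\le\sqrt{\Phi_t/u_t-\epsilon S_t}+3\sqrt{D_t}$. Put $y_t=\sqrt{\Phi_t}/u_t$. Squaring and adding $\epsilon S_t$ gives
$$G_t+\epsilon S_t\le\big(\sqrt{u_t}\,y_t+3\sqrt{D_t}\big)^2.\tag{5}$$

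Insert (5) into (4), and use $(1+\epsilon)R(h_{t+1})\le2\le2D_t$:
$$(u_t+1)^2y_{t+1}^2\le(u_t^2+2u_t)\,y_t^2+12\sqrt{u_tD_t}\,y_t+20D_t .$$
Therefore
$$y_{t+1}^2\le y_t^2+12\sqrt{D_t}\,u_t^{-3/2}y_t+20D_tu_t^{-2}.$$
Let $y^*=\max_{t\le T}y_t$ for any finite $T$. Summing and applying (3) gives $(y^*)^2\le y_0^2+C\sqrt\kappa\,y^*+C\kappa$. Hence $y_t\le y_0+C\sqrt\kappa$ for all $t$, where $y_0^2=(1+\epsilon)r$.

Return to (5), using $D_t/u_t\le C\kappa$ and $(1+\epsilon)u_t=n+t+\epsilon t$. For a universal constant $C_1$,
$$G_t+\epsilon S_t\le(n+t+\epsilon t)\,\rho,\qquad\rho=(\sqrt r+C_1\sqrt\kappa)^2.\tag{6}$$
Set $C_0=C_1+1$. Since $\kappa\ge1/n$, we have $\rho+1/n\le r_n$.

The first claim is now (6), because $G_t=(n+t)R(w_th_{t+1})$. The second follows from $S_t\ge t\,\mathrm{OPT}$ and $w_th_{t+1}\le h_{t+1}$. ∎

### A.5 Proof of Theorem 2

Sum (4) over $0\le t<T$ and apply (6):
$$(1-\epsilon)Q_T+2(n+\epsilon T)S_T\le T\big(2n+(1+\epsilon)T\big)\rho+2T\le T\big(2n+(1+\epsilon)T\big)r_n .$$
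As $R$ is affine, $Q_T=T^2R(\bar h_T^{\,2})$ and $S_T=T\bar R_T$. Dividing by $T(n+T)$ gives (2).

For $f\in[0,1]$ and $y\in\{0,1\}$, we have
$$|f^2-y|\ge|f-y|^2.\tag{7}$$
Since $R(f)=\mathbb E|f(X)-Y|$, Jensen's inequality gives $R(\bar h_T^{\,2})\ge\bar R_T^2$. Substituting in (2) gives $\bar R_T\le\psi(r_n,\phi_T)$. Using also $\bar R_T\ge\bar R_T^2$ gives $\bar R_T^2\le r_n$. ∎

### A.6 Proof of Theorem 3

**The distribution.** The conditions $\gamma>0$ and $q>r$ imply $q/K<r$, and hence $K\ge2$. Let $r_0=(r-q/K)/2$ and $r_1=(r+q/K)/2$. Let $e_1,\dots,e_K$ be the standard basis, and let $z=\frac1K\sum_je_j$.

| Point | Label | Mass |
|---|---|---|
| each $e_j$ | 0 | $q$ |
| the origin | 0 | $r_0$ |
| $z$ | 1 | $r_1$ |
| $z/2$ | 1 | $1-r-Kq\ge2r$ |

The halfspace $g_0=\mathbf 1\{\sum_jx_j\le1/2\}$ errs exactly on $\{0,z\}$ and has risk $r$. For $j\ge1$, the halfspace $g_j=\mathbf 1\{x_j\ge1/(2K)\}$ errs exactly on $e_j$ and has risk $q$.

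The rejection region of a halfspace is convex. So a halfspace that accepts $z/2$ accepts $0$ or $z$, and one that accepts $z$ accepts some $e_j$. It follows that the error set of any halfspace accepting $z/2$ contains that of one of $g_0,\dots,g_K$. Any other halfspace has risk at least $2r$. Thus $\mathrm{OPT}=r$.

**The possible iterates.** Take $\delta=1/n$, so that $\kappa\to0$. With probability tending to one, $\mathcal E$ holds and the initial sample contains all $K+3$ points. For large $n$, Theorem 1 gives $\mathrm{FN}(h_t)<2r$, so every $h_t$ accepts $z/2$. A strictly larger error set has strictly more training errors. Hence every $h_t$ agrees on the support with one of $g_0,\dots,g_K$.

**The optimal model is abandoned.** For distinct $i,j\ge1$, we have $R(g_0g_j)=r_1$ and $R(g_ig_j)=0$. Suppose $k$ of the first $t$ models differ from $g_0$. Some $g_j$ with $j\ge1$ was then used at most $k/K$ times. By Lemma 1,
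$$\begin{aligned}E_t(g_0)&=(n+\epsilon t)r+(1-\epsilon)\big[(t-k)r+kr_1\big],\\E_t(g_j)&\le(n+\epsilon t)q+(1-\epsilon)\big[(t-k)r_1+kq/K\big].\end{aligned}$$
Since $r-r_1=r_1-q/K=r_0$, the dependence on $k$ cancels:
$$E_t(g_0)-E_t(g_j)\ge(1-\epsilon)tr_0-(n+\epsilon t)(q-r)\ge t\gamma/2-nq .$$
If $t\ge4nq/\gamma$, then $t\ge n$ and this gap is at least $(n+t)\gamma/8$. For large $n$ it exceeds twice the deviation in Lemma 2, uniformly in $t$. Thus $g_0$ is not an ERM, and $R(h_{t+1})=q$.

The same argument applies to the class $\{g_0,\dots,g_K\}$ restricted to the support. This class shatters no pair: it always accepts $z/2$, never accepts two of $0,e_1,\dots,e_K$, never accepts both $0$ and $z$, and never accepts $e_j$ without $z$. ∎

### A.7 Proof of Corollary 1

Write $\psi=\psi(r,\epsilon)\le\sqrt r$. Let $\alpha\in[4\sqrt r,1/2]$ and $q\le(1-\alpha)\psi$. If $q\le r$, any distribution with $\mathrm{OPT}=r$ has $R(h_t)\ge q$ for all $t$.

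Otherwise take $K=\lfloor(1-3r)/q\rfloor$. Then $Kq\ge1-3r-q\ge1-\alpha$, so $q/K=q^2/(Kq)\le(1-\alpha)\psi^2$. By the equation defining $\psi$,
$$2\epsilon q+(1-\epsilon)q/K\le(1-\alpha)(1+\epsilon)r .$$
Theorem 3 therefore applies with $\gamma\ge\alpha r$.

For (i), take $\alpha=4\sqrt r$ and $q=(1-\alpha)\psi$.

For (ii), take $\alpha=1/2$ and $q=\min\{\psi/2,\tau r/16\}$. If $q>r$, then $4nq/\gamma\le T/2$. In either case $\bar R_T\ge\max\{r,q/3\}$ for large $n$. Since $\phi_T\ge\max\{\epsilon,1/(2+\tau)\}$, (1) gives
$$\psi(r,\phi_T)\le\min\{3\psi,(2+\tau)r\}\le2r+16q\le50\bar R_T .\qquad∎$$

### A.8 Proof of Theorem 4

In (a) and (c) we may assume $\kappa\le1$, so $\Delta:=r_n-\mathrm{OPT}\le C\sqrt\kappa$. Subtracting $(1+\phi_T)\mathrm{OPT}$ from (2) shows that
$$\min\{R(\bar h_T^{\,2}),\bar R_T\}-\mathrm{OPT}\le\Delta .\tag{8}$$

**(a)** We first show that $R(gh)\ge\mathrm{OPT}$ for all $g,h\in\mathcal H$. The class $\mathcal H\cup\{gh\}$ has the same finite traces as $\mathcal H$. By Lemma 2 at $t=0$, for any $\eta>0$ some finite sample estimates all its risks within $\eta$. Some $f\in\mathcal H$ equals $gh$ on that sample, so $\mathrm{OPT}\le R(f)\le R(gh)+2\eta$. Let $\eta\to0$.

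Now fix $\eta\in(0,1]$, and partition $\mathcal H$ into $k\le(C_H/\eta)^d$ cells of diameter at most $\eta$. Put $x(h)=(R(h)-\mathrm{OPT}-\eta)_+\le1$. If $g$ and $h$ share a cell, then $|R(gh)-R(h)|\le\eta$. Together with the previous paragraph, this gives $R(gh)-\mathrm{OPT}\ge x(h)$.

Draw $g,h$ independently and uniformly from $h_1,\dots,h_T$. Summing over cells $B$,
$$R(\bar h_T^{\,2})-\mathrm{OPT}\ge\sum_B\mathbb P(g\in B)\,\mathbb E[x(h)\mathbf 1_{h\in B}]\ge\sum_B\big(\mathbb E[x(h)\mathbf 1_{h\in B}]\big)^2\ge\frac{(\mathbb Ex(h))^2}k .$$
Also $\bar R_T-\mathrm{OPT}\ge\mathbb Ex(h)\ge(\mathbb Ex(h))^2/k$. By (8), $\mathbb Ex(h)\le\sqrt{k\Delta}$, and so
$$\bar R_T-\mathrm{OPT}\le\eta+\sqrt{k\Delta}.$$
Choose $\eta=C_H\Delta^{1/(d+2)}$. The right side is then at most $(C_H+1)\Delta^{1/(d+2)}$. If this $\eta$ exceeds $1$, the claim is trivial.

**(b)** Choose $g,h,F$ that violate closure, and identify classifiers with the subsets of $F$ they accept. Label $I=g\cap h$ as qualified and $J=F\setminus I$ as unqualified. Consider the family
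$$\mathcal U=\{f\cap J:f\in\mathcal H,\ f\supseteq I\}.$$
It does not contain the empty set, and it contains the disjoint sets $g\cap J$ and $h\cap J$. Let $U\subseteq h\cap J$ be an inclusion-minimal member, and define
$$\lambda^*=\min\Big\{\frac{|V\setminus U|}{|U\setminus V|}:V\in\mathcal U,\ U\not\subseteq V\Big\}.$$
The set $g\cap J$ is eligible, and minimality of $U$ gives $\lambda^*>0$. Let $V^*$ attain the minimum, and choose $\lambda\in(\epsilon\lambda^*,\lambda^*)$.

Give weight $\lambda$ to each point of $U$, and weight $1$ to each other point of $J$. Give each point of $I$ more weight than all of $J$. Normalize these weights to obtain $P$.

For $V\in\mathcal U\setminus\{U\}$, we have $|V\setminus U|-\lambda|U\setminus V|>0$. So $f^*=I\cup U$ is the unique optimal trace, by some margin $\gamma_1>0$. On the other hand, $\epsilon|V^*\setminus U|-\lambda|U\setminus V^*|<0$. With $f'=I\cup V^*$ and $a=\epsilon+(1-\epsilon)f^*$, this says that $R(af')=R(af^*)-\gamma_2$ for some $\gamma_2\in(0,1]$.

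Let $k_t$ count the times $1\le s\le t$ with $h_s\ne f^*$ on $F$. Then
$$E_t(f')-E_t(f^*)\le n+k_t-\gamma_2(t-k_t)\le n+2k_t-\gamma_2t .$$
Lemma 2 holds for every $\delta$, so the deviations $|\hat E_t-E_t|$ are almost surely $o(t)$. Hence, for all large $t$, the inequality $k_t\le\gamma_2t/4$ forces $h_{t+1}\ne f^*$, and so $k_{t+1}=k_t+1$. It follows that $\liminf k_t/t\ge\gamma_2/4$. Take $c=\gamma_1\gamma_2/4$.

**(c)** Let $h^*\in\mathcal H$ be a Bayes classifier, and put $\omega(x)=|2\mathbb P(Y=1\mid X=x)-1|\le1$. Then $R(f)-\mathrm{OPT}=\mathbb E[\omega|f-h^*|]$. By (7) and Cauchy–Schwarz, $R(\bar h_T^{\,2})-\mathrm{OPT}\ge(\bar R_T-\mathrm{OPT})^2$. Now (8) gives $(\bar R_T-\mathrm{OPT})^2\le\Delta$. ∎

### A.9 Proof of Theorem 5

Assume $\kappa\le1$, since otherwise the claim is trivial. Let $W_t=\sum_{i\le t}a_i$, and define the signed measure $\mu(I)=\mathbb E[(2Y-1)\mathbf 1_I(X)]$.

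**A localized deviation bound.** We claim that, with probability at least $1-\delta$, for all $t\geq0$, all $v\ge n$ and all intervals $I$ on which $W_t\le v$,
$$\Big|\sum_{i\le t}A_i(2Y_i-1)\mathbf 1_I(X_i)-\int_IW_t\,d\mu\Big|\le C\sqrt{v\log(ev/\delta)} .\tag{9}$$
It suffices to treat $v=2^jn$ for $j\ge0$. Multiply $A_i$ by $\mathbf 1\{W_i(X_i)\le v\}$ and $a_i$ by $\mathbf 1\{W_i\le v\}$. This changes nothing on $I$ up to time $t$. The truncated rules are still chosen before each sample arrives, and their sum over all times is at most $v$ everywhere.

Fix a label and a left half-line. The truncated count of admitted samples with that label in that half-line, minus its conditional means, is a martingale with total conditional variance at most $v$. Apply Freedman's inequality to $\emptyset$, to $\mathbb R$, and to the open and closed half-lines ending at the quantiles of $X$ of orders $1/v,\dots,(v-1)/v$. Allow total failure probability $\delta2^{-j-1}$ over these sets and both labels.

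Every left half-line lies between two of these sets whose difference has mass at most $1/v$. The counts are monotone in the set, and the summed conditional means of the two sets differ by at most $1$. So all left half-lines have deviation at most $C(\sqrt{vL}+L)$, where $L=\log(ev/\delta)$. Since $\kappa\le1$, we have $L\le v$. Taking differences of half-lines and of labels proves (9).

**Removing the weights.** Let $\theta_s$ be the threshold of $h_s$. Suppose $s\le t$ and $\theta_s>\theta_{t+1}$, and put $I=[\theta_{t+1},\theta_s)$.

The function $W_t$ is nondecreasing, right-continuous, at least $n$, and jumps only at past thresholds. So $I_v=I\cap\{W_t\le v\}$ is either empty or equal to $[\theta_{t+1},\theta_{s'})$ for some $s'\le t$. In the latter case, the sum in (9) over $I_v$ equals $N_t(h_{s'})-N_t(h_{t+1})\ge-b$. Since $1/W=\int_W^\infty v^{-2}dv$,
$$R(h_s)-R(h_{t+1})=\mu(I)=\int_n^\infty\frac1{v^2}\int_{I_v}W_t\,d\mu\,dv\ge-\int_n^\infty\frac{b+C\sqrt{v\log(ev/\delta)}}{v^2}\,dv\ge-C\sqrt\kappa .$$

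The product $h_sh_{t+1}$ equals $h_s$ when $\theta_s>\theta_{t+1}$, and equals $h_{t+1}$ otherwise. Thus $R(h_{t+1})\le R(h_sh_{t+1})+C\sqrt\kappa$ for every $s\le t$. The rule $w_th_{t+1}$ is a convex combination of these products and $h_{t+1}$. By Theorem 1,
$$R(h_{t+1})\le R(w_th_{t+1})+C\sqrt\kappa\le\mathrm{OPT}+C\sqrt\kappa .\qquad∎$$

### A.10 Proof of Proposition 1

**(a)** Take unqualified points $z_0,z_1$ of mass $\eta$ each, and qualified points $p_1,\dots,p_\ell$ of mass $(1-2\eta)/\ell<\eta$ each. For $0\le k\le\ell$, let $f_k$ accept $z_{k\bmod2}$ and $p_{k+1},\dots,p_\ell$. Start at $f_0$, and move from $f_k$ to $f_{k+1}$ once the latter has strictly fewer training errors.

While $f_k$ is deployed, $N_t(f_k)-N_t(f_{k+1})$ has IID increments of mean $\eta-(1-2\eta)/\ell>0$. Every move therefore occurs almost surely. The last model has risk $1-\eta$.

**(b)** Put $\beta=\eta/16$. Spread unqualified mass $32\eta$ uniformly over the points $(u,i)\in\{0,1\}^\ell\times\{1,\dots,16\}$. Spread the remaining mass equally over qualified points $p_1,\dots,p_\ell$, with $\ell$ large enough that each has mass at most $\beta$. The classifier $f_{k,i}$, of *level* $k$, accepts $p_k,\dots,p_\ell$ and $\{(u,i):u_k=1\}$. Its false acceptances have mass $\eta$, so $\mathrm{OPT}=\eta$.

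During phase $k$, which consists of the times in $(T_{k-1},T_k]$, also admit all $(u,i)$ with $u_k=0$. Take $T_0=0$, $T_\ell=\infty$, and $n+T_k\ge2(n+T_{k-1})/\beta^2$.

Define $w_t$ from these admission rules, and put $L_t(h)=\mathbb E[w_t(X)\mathbf 1\{h(X)\ne Y\}]$. Then $L_t(h)$ and $E_t(h)/(n+t)$ differ by a term that does not depend on $h$. By Lemma 2, with probability tending to one, every $h_{t+1}$ minimizes $L_t$ to within $\eta/64$.

Let $k\ge2$ and $T_{k-1}\le t<T_k$. Assume inductively that $w_t\le\beta$ on $p_1,\dots,p_{k-2}$, which is vacuous for $k=2$. Samples from before phase $k-1$ form a share of at most $\beta$. Exploration in phase $j$ reveals half of the false acceptances of every level other than $j$. Hence all levels outside $\{k-1,k\}$ have $L_t\ge(1-\beta)\eta/2$.

For a suitable classifier of level $k-1$ or $k$, the contributions to $L_t$ are at most:

- $\beta\eta$ from unqualified samples before phase $k-1$;
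- $\eta/4$ from exploration in the two phases, by choosing the level of the longer phase so far;
- $\eta/16$ from unqualified samples accepted by deployed models, by choosing the least used index $i$;
- $2\beta$ from qualified points.

The total is $(7/16+\beta)\eta$, which is smaller than $(1-\beta)\eta/2$ by at least $\eta/32$. So $h_{t+1}$ has level $k-1$ or $k$. It rejects $p_1,\dots,p_{k-2}$, which preserves the inductive assumption.

Once $n+t\ge(n+T_{k-1})/\beta$, level $k-1$ also has $L_t\ge(1-\beta)\eta/2$, and only level $k$ is deployed. By the choice of $T_k$, we then have $w_{T_k}(p_{k-1})\le\beta$ for $k<\ell$. This completes the induction. Eventually only level $\ell$ is deployed, and its risk is at least $1-32\eta$. ∎
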